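# Sharp Limits on Quantum State Learning in Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhu, Jing and Wang studied a quantum neural network (QNN) with $M$ parameters that learns an $N$-qubit state whose unlearnt part is random. They showed that the current parameters fail to be an approximate local minimum with probability at most $\Delta=O(M^22^{-N})$. We determine the worst case of this probability over all circuits. It is a sum of measures of explicit spherical caps, up to a factor of $3$ and a shift of one cap by $13/\sqrt{2^N-1}$. At fixed fidelity and precision, and for $1\ll M\ll 2^{N/2}$, the bound $\Delta$ improves to $\exp(-(2\pi^2-o(1))/\Delta)$, and the constant $2\pi^2$ is optimal. Beyond $M\asymp2^{N/2}$ the local statement is false, but the obstruction to learning persists. With $\alpha2^N/N$ parameters, the global minimum of the loss is typically at least $2^{-\alpha/2}-o(1)$ times its current value. This factor is also attained.

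## 1 Introduction

Good initial guesses and adaptively grown circuits are common responses to the barren plateaus of randomly initialized QNNs [2]. Zhang, Zhu, Jing and Wang [1] found a limit on both. If only the fidelity between the target and the current output is known, the current parameters are probably an approximate local minimum, whatever the circuit.

Their theorem rests on Chebyshev's inequality. It leaves open how small the failure probability really is, and it says nothing once $M$ exceeds about $2^{N/2}$. We address both points.

- We prove upper and lower bounds on the worst-case failure probability that give its exact exponent (Theorem 2). They allow arbitrary generator norms, fidelity and precision. For polynomial-size circuits the probability is doubly exponentially small in $N$.
- We prove an optimal deterministic bound on the negative curvature of the fidelity loss (Lemma 1), which is the source of the exact exponent. We also show that $2^{N/2}$ is the true limit of the local statement, even when the quantum Fisher information is perfectly conditioned.
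- We extend the no-go result to the global minimum and to $M$ of order $2^N/N$, with the optimal constant at that scale (Theorem 3). Gates may be chosen from a pool after the target is seen.

### 1.1 Related works

The closest result is Theorem 2 of [1], whose ensemble and notion of local minimum we keep. We know of no later sharpening of it. Anschuetz and Kiani [3] and Anschuetz [4] describe local minima of randomly initialized circuits through Wishart models. Mhiri et al. [5] and Puig et al. [6] prove lower bounds on the loss variance near a warm start. In those works the randomness lies in the circuit or its parameters.

Standard tools give rough versions of our upper bounds. Lévy's lemma, invoked for QNNs in [2], gives a doubly exponential tail with a non-optimal exponent. Covering bounds as in [7] give the order $2^N/N$ without its constant. Our contribution is the exact exponents and the circuits that attain them. For the related problem of the overlap of a random state with product states, see [8].

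Several ideas are borrowed. Lemma A1 is an operator form of the classical weighted Weitzenböck inequality for triangles, and is related to the discrete Wirtinger inequalities [9]. The gain from unbiased rounding of angles goes back to Campbell [10] and Hastings [11]. We count directions with Warren's theorem [12] and Dudley's sampling argument [13]; see [14, 15] for related bounds on circuits and polynomial images. The construction for Theorem 3(c) adapts greedy successive refinement from lossy compression [16].

## 2 Basics and notations

We write $d=2^N$ and omit kets on vectors. The inner product is conjugate-linear in its first argument, and operators carry the operator norm. The Pauli matrices are $X,Y,Z$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1 Framework of quantum neural networks

A QNN outputs
$$\psi(\theta)=e^{-i\theta_M\Omega_M}W_M\cdots e^{-i\theta_1\Omega_1}W_1|0\rangle^{\otimes N}.$$
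The $W_\mu$ are arbitrary fixed unitaries. The $\Omega_\mu$ are Hermitian with $\|\Omega_\mu\|\le\omega_\mu$, where $\omega_\mu>0$.

For a target $\phi$, the loss is $\mathcal L(\theta)=1-|\langle\phi,\psi(\theta)\rangle|^2$, and $H$ is its Hessian. The quantum Fisher information (QFI) is
$$\mathcal F_{\mu\nu}=2\operatorname{Re}\left[\langle\partial_\mu\psi,\partial_\nu\psi\rangle-\langle\partial_\mu\psi,\psi\rangle\langle\psi,\partial_\nu\psi\rangle\right].$$
A star denotes evaluation at the current parameters $\theta^*$, and $e^*$ is the least eigenvalue of $\mathcal F^*$.

## 3 Sharp characterization of quantum state learning in QNNs

### 3.1 Ensemble of target states

Let $\mathcal H^\perp$ be the orthogonal complement of $\psi^*$, with projector $P$. As in [1], the target is
$$\phi=p\psi^*+q\chi,\qquad 0<p<1,\quad q=\sqrt{1-p^2},$$
where $\chi$ is uniform on the unit sphere of $\mathcal H^\perp$. Thus $\mathcal L^*=q^2$.

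For a unit vector $u\in\mathcal H^\perp$, let
$$T(t)=\Pr[\operatorname{Re}\langle u,\chi\rangle\ge t]$$
be the measure of a spherical cap. The variable $\operatorname{Re}\langle u,\chi\rangle$ has density proportional to $(1-x^2)^{d-5/2}$ on $(-1,1)$. We use the standard estimates
$$T(t)\le\tfrac12(1-t^2)^{d-3/2}\quad(0\le t\le1),\qquad \ln T(t)=(1+o(1))\,d\ln(1-t^2).\tag{1}$$
The second holds when $dt^2\to\infty$ with $t>0$ bounded away from $1$.

### 3.2 Doubly exponentially likely local minima

For $\epsilon_1,\epsilon_2>0$, let $\mathrm{LocalMin}$ be the event that $|\partial_\mu\mathcal L^*|\le\epsilon_1$ for all $\mu$ and $H^*\succ-\epsilon_2I$. For $p^2>1/d$, Theorem 2 of [1] bounds $\Pr[\neg\mathrm{LocalMin}]$ by
$$\Delta=\frac{2p^2q^2\|\omega\|_2^2}{(d-1)\epsilon_1^2}+\frac{32q^2(p^2+2q^2/d)\|\omega\|_2^4}{(d-1)\left(\frac{dp^2-1}{d-1}e^*+\epsilon_2\right)^2}.\tag{2}$$

We first expand the loss. Conjugating each generator by the later gates gives Hermitian operators $A_\mu$ with $\|A_\mu\|\le\omega_\mu$ and
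$$\psi(\theta^*+x)=e^{-ix_MA_M}\cdots e^{-ix_1A_1}\psi^*.$$
Put $a_\mu=PA_\mu\psi^*$. For a unit vector $v\in\mathbb R^M$, define
$$A=\sum_\mu v_\mu A_\mu,\qquad K=\sum_{\mu<\nu}v_\mu v_\nu[A_\nu,A_\mu],\qquad \bar A=\langle\psi^*,A\psi^*\rangle,$$
$$a=PA\psi^*,\qquad b=P(A-\bar A)a+PK\psi^*.$$
Up to a global phase,
$$\psi(\theta^*+tv)=\psi^*-ita-\tfrac{t^2}{2}\left((A-\bar A)^2+K\right)\psi^*+O(t^3).$$
Since $K$ is anti-Hermitian, this gives
$$\partial_\mu\mathcal L^*=-2pq\operatorname{Im}\langle\chi,a_\mu\rangle,\qquad v^TH^*v=-2Q_v^p(q\chi),\qquad v^T\mathcal F^*v=2\|a\|^2,\tag{3}$$
where
$$Q_v^p(y)=|\langle y,a\rangle|^2-p^2\|a\|^2-p\operatorname{Re}\langle y,b\rangle.\tag{4}$$
The function $Q_v^p$ is convex in $y\in\mathcal H^\perp$. The residuals that pass the Hessian test therefore form a convex set, which the next lemma describes.

**Lemma 1.** *For $p,\epsilon>0$, let $r>0$ be the unique solution of*
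$$\arctan\frac rp+\sum_{\mu=1}^M\arctan\frac{2pr\omega_\mu^2}{\epsilon}=\frac\pi2.\tag{5}$$
*The convex set $G=\{z\in\mathcal H^\perp:2Q_v^p(rz)<\epsilon\text{ for all unit }v\}$ contains*

*(i) the open unit ball;*

*(ii) the set $\{z:\langle z,Sz\rangle\le1/9\}$, for some $S\succeq0$ with $\operatorname{tr}S\le9$.*

Part (i) is optimal for every choice of $p,\epsilon,\omega$ (Section 4). For $\omega_\mu=1$, taking $r=q$ shows that every circuit and every target satisfy
$$H^*\succeq-2pq\cot\left(\frac{\arcsin p}{M}\right)I,$$
and this bound is attained.

To state the main theorem, put $\eta_\mu=\epsilon_1/(2pq\omega_\mu)$. For $\tau\in(0,1]$, let $\rho(\tau)>0$ solve
$$\arctan\frac{q\rho(\tau)}{\tau p}+\sum_{\mu=1}^M\arctan\frac{2pq\,\omega_\mu^2\,\rho(\tau)}{\epsilon_2+(1-\tau)p^2e^*}=\frac\pi2.\tag{6}$$
Write $\rho=\rho(1)$, which depends only on $p$, $\epsilon_2$ and $\omega$. Smaller values of $\tau$ exploit a positive $e^*$.

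**Theorem 2.** *(a) For every QNN, every $\theta^*$, and every $\tau$ with $\rho(\tau)>13/\sqrt{d-1}$,*
$$\Pr[\neg\mathrm{LocalMin}]\le2\sum_{\mu=1}^MT(\eta_\mu)+T\left(\rho(\tau)-\frac{13}{\sqrt{d-1}}\right).\tag{7}$$
*The last term alone bounds $\Pr[H^*\nsucc-\epsilon_2I]$.*

*(b) For all $N,M,p,\epsilon_1,\epsilon_2,\omega$, some QNN with $\|\Omega_\mu\|=\omega_\mu$ has $\Pr[H^*\nsucc-\epsilon_2I]\ge T(\rho)$. If $M<d$, some such QNN has*
$$\Pr[\neg\mathrm{LocalMin}]\ge\frac13\min\Big\{1,\ 2\sum_{\mu=1}^MT(\eta_\mu)+T(\rho)\Big\}.\tag{8}$$

We sketch the proof here and give the details in Appendix B. Apply spherical isoperimetry to the gauge function of $G$. Lemma 1(i) gives its optimal Lipschitz constant, and Lemma 1(ii) bounds its median by $13/\sqrt{d-1}$, independently of $M$. Conversely, for the extremal circuit the complement of $G$ contains a half-space tangent to the unit ball.

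**Dependence on the loss value.** No condition $\mathcal L^*<1-1/d$ is needed. Whenever $d\rho^2\to\infty$ with $\rho$ bounded away from $1$, Theorem 2 and (1) give
$$\sup_{\text{QNNs}}\Pr[H^*\nsucc-\epsilon_2I]=(1-\rho^2)^{(1+o(1))d}.$$

### 3.3 Implication for the learnability of QNNs

Fix $p,\epsilon_1,\epsilon_2$, take $\omega_\mu=1$, and let $M\to\infty$ with $M=o(\sqrt d)$. Choose $\tau=M^{-1/2}$. Since $e^*\le2$, equation (6) forces $\rho(\tau)=O(1/M)$, so its first term tends to zero. Hence
$$\rho(\tau)\sim\frac{\pi(\epsilon_2+p^2e^*)}{4pqM},\qquad\Delta\sim\frac{32p^2q^2M^2}{d(\epsilon_2+p^2e^*)^2}.$$
The gradient terms in (7) total $Me^{-\Omega(d)}$ and are negligible. Therefore
$$\boxed{\ \Pr[\neg\mathrm{LocalMin}]\le\exp\left(-\frac{2\pi^2-o(1)}{\Delta}\right).\ }\tag{9}$$
The arc circuit of Section 4 has $e^*=0$ and failure probability at least $T(\rho)$, so $2\pi^2$ cannot be increased. For a layered circuit of depth $D$ with $M\asymp ND$, the bound $O(N^2D^22^{-N})$ of [1] becomes $\exp(-\Omega(2^N/(N^2D^2)))$.

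### 3.4 The entire training landscape

A test at one point does not exclude a better minimum elsewhere, so we now bound the global minimum. Let $\omega_\mu=1$, and fix a list of $J$ circuits with $M$ parameters each. Let $\mathcal L_{\min}$ be the least loss over these circuits and over $\theta\in[-\pi,\pi]^M$. For Pauli generators this box is the whole landscape. Put
$$k=\lceil\log_2(d/q)\rceil,\qquad R=\frac M2\ln\big(k(M+k)\big)+\ln J.$$

**Theorem 3.** *Let $N\ge2$.*

*(a) For every $s>0$, with probability at least $1-e^{-s}$,*
$$\mathcal L_{\min}\ge\mathcal L^*\left(1-C\,\frac{R+s}{d}\right).$$

*(b) If $N\to\infty$ and $R=O(d)$, then with probability tending to one,*
$$\ln(\mathcal L^*/\mathcal L_{\min})\le(1+o(1))\,R/d.$$

*(c) If $M\to\infty$ and $M\ln M=O(d)$, there is a single QNN, whose trainable gates are single-qubit Pauli rotations, such that with probability tending to one,*
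$$\ln(\mathcal L^*/\mathcal L_{\min})\ge(1-o(1))\,\frac{M\ln M}{2d}.$$

For fixed $p$, $J=1$ and $N\le M=O(2^N/N)$, we have $R\sim\frac M2\ln(MN)$. Parts (b) and (c) then agree within a factor $2+o(1)$, and they agree asymptotically when $M$ is superpolynomial in $N$. For $M\sim\alpha2^N/N$, the best attainable ratio is
$$\mathcal L_{\min}/\mathcal L^*=2^{-\alpha/2}+o(1).$$
Halving the loss thus takes $(2+o(1))2^N/N$ parameters at every fixed initial fidelity.

An adaptive method that selects $M$ gates from a pool of size $n_0$ is covered by $J=n_0^M$, even if it knows the target.

## 4 Extremal circuits

In these examples $W_\mu=I$, $\theta^*=0$ and $\psi^*=|0\cdots0\rangle$.

**The arc circuit.** Let $r$ solve (5), and set
$$\gamma_\mu=\arctan(2pr\omega_\mu^2/\epsilon),\qquad\Gamma_\mu=\gamma_1+\dots+\gamma_\mu,\qquad\kappa=\Gamma_M=\arctan(p/r),\tag{10}$$
with $\Gamma_0=0$. Let $\sigma(\beta)=\cos\beta\,X+\sin\beta\,Z$ act on the last qubit, and put $u=|0\cdots01\rangle$. Choose
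$$\Omega_\mu=\omega_\mu\,\sigma(\Gamma_{\mu-1}+\Gamma_\mu),\qquad v_\mu=c\sin\gamma_\mu/\omega_\mu,$$
where $c>0$ normalizes $v$.

The partial sums telescope: $\sum_{\mu\le\nu}v_\mu\Omega_\mu=c\sin\Gamma_\nu\,\sigma(\Gamma_\nu)$. Hence
$$\bar A=c\sin^2\kappa,\qquad a=c\sin\kappa\cos\kappa\,u,\qquad P(A-\bar A)a=-2\bar Aa.$$
Next use $[\sigma(\beta),\sigma(\beta')]\psi^*=-2\sin(\beta-\beta')u$ and $4\sin x\sin y\sin(x+y)=\sin2x+\sin2y-\sin(2x+2y)$. These give
$$\langle u,K\psi^*\rangle=-2c^2\sum_\mu\sin\gamma_\mu\sin\Gamma_{\mu-1}\sin\Gamma_\mu=c^2\Big(\sin\kappa\cos\kappa-\sum_\mu\sin\gamma_\mu\cos\gamma_\mu\Big).$$
Substitute into (4). The terms containing $\kappa$ cancel because $\tan\kappa=p/r$, leaving
$$Q_v^p(ru)=prc^2\sum_\mu\sin\gamma_\mu\cos\gamma_\mu=pr\sum_\mu v_\mu^2\omega_\mu^2\cot\gamma_\mu=\frac\epsilon2.\tag{11}$$
So the unit vector $u$ lies outside $G$, and Lemma 1(i) is optimal.

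**A perfectly conditioned circuit.** Let $M$ be even with $3M/2<d$. Take orthonormal vectors $u_1,\dots,u_M,w_1,\dots,w_{M/2}$ in $\mathcal H^\perp$. Let $\Omega_\nu$ swap $\psi^*$ and $u_\nu$. For $\nu>M/2$, let it also swap $u_\mu$ and $w_\mu$ for all $\mu\le M/2$. Let it vanish on the complement of the swapped vectors.

Then $\|\Omega_\nu\|=1$, $\mathcal F^*=2I$, and
$$b=2\Big(\sum_{\nu>M/2}v_\nu\Big)\sum_{\mu\le M/2}v_\mu w_\mu.$$
Take $v_\nu=M^{-1/2}$ for $\nu>M/2$, and take the first half of $v$ antiparallel to $(\operatorname{Re}\langle\chi,w_\mu\rangle)_\mu$. As $M\to\infty$, this last vector has squared norm $(1+o(1))M/(4d)$ with probability tending to one. Hence
$$\lambda_{\min}(H^*)\le2p^2-(1-o(1))\frac{pqM}{\sqrt{2d}}.$$
So $\mathrm{LocalMin}$ fails with probability tending to one once $M$ is a large enough multiple of $\sqrt d$, although $e^*$ has its largest possible value.

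## 5 Conclusion and outlook

The no-go phenomenon of [1] has two scales. Approximate local minimality is guaranteed for $M\ll2^{N/2}$, with the optimal exponent of Theorem 2. No circuit removes a constant fraction of the loss until $M\asymp2^N/N$.

Some questions remain. We do not claim that (7) is optimal among circuits with a prescribed $e^*>0$. For polynomial $M\ge N$, the constants in Theorem 3 differ by a factor of up to two. The fixed gates in Theorem 3(c) are allowed by the model but are not efficient, and the best constant for local circuits is not determined here.

## Appendix A. Preliminaries

### A.1 An operator isoperimetric inequality

**Lemma A1.** *Let $B_1,\dots,B_M$ be Hermitian, and let $\gamma_\mu>0$ have sum $\kappa<\pi$. For either sign,*
$$\sum_\mu\cot\gamma_\mu\,B_\mu^2-\cot\kappa\,\Big(\sum_\mu B_\mu\Big)^2\pm i\sum_{\mu<\nu}[B_\nu,B_\mu]\succeq0.$$

**Proof.** For $M=1$ the left side is zero. For $M=2$, put $\ell^2=\sin\gamma_2/\sin\gamma_1$ and $V=\ell B_1-\ell^{-1}e^{\pm i\kappa}B_2$. We have
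$$\cot\gamma_1-\cot\kappa=\frac{\ell^2}{\sin\kappa},\qquad\cot\gamma_2-\cot\kappa=\frac{\ell^{-2}}{\sin\kappa},\qquad\cot\kappa\pm i=\frac{e^{\pm i\kappa}}{\sin\kappa}.$$
So the left side equals $V^\dagger V/\sin\kappa\succeq0$.

In general, apply this case to $B_1+\dots+B_{\nu-1}$ and $B_\nu$, with angles $\gamma_1+\dots+\gamma_{\nu-1}$ and $\gamma_\nu$. The sum over $\nu=2,\dots,M$ telescopes to the claim. ∎

### A.2 Tail inequalities

**Lemma A2.** *Let $f:\mathcal H^\perp\to[0,\infty)$ be convex and positively homogeneous, with $f(z)\le\|z\|$. If $\Pr[f(\chi)\le m]\ge\frac12$, then $\Pr[f(\chi)\ge m+t]\le T(t)$ for all $t>0$.*

**Proof.** We may assume $t\le1$. Suppose $f(\chi_0)\le m$ and $\chi$ is at angle $\beta<\arcsin t$ from the unit vector $\chi_0$. Then $\chi=\cos\beta\,\chi_0+\sin\beta\,\chi_1$ for a unit vector $\chi_1$, so $f(\chi)\le m+\sin\beta<m+t$.

Lévy's isoperimetric theorem [17] states that, among sets of measure at least $\frac12$, a hemisphere has the smallest geodesic neighbourhoods. The complement of its $\arcsin t$-neighbourhood has measure $T(t)$. ∎

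### A.3 Standard results

We use the following facts; see [17, 18] for the first four.

- **Overlaps.** For $d\ge3$ and unit $u\in\mathcal H^\perp$, $\Pr[|\langle u,\chi\rangle|^2>s]=(1-s)^{d-2}$ on $[0,1]$.
- **Hoeffding.** A centred variable $x$ with values in an interval of length $h$ satisfies $\mathbb Ee^{sx}\le e^{s^2h^2/8}$.
- **Dudley.** If $0\in\mathcal W\subset\mathcal H^\perp$ and $\mathcal W$ is covered by $n(\zeta)$ balls of radius $\zeta$, then $\mathbb E\sup_{w\in\mathcal W}|\langle w,\chi\rangle|\le Cd^{-1/2}\int_0^\infty\sqrt{\ln n(\zeta)}\,d\zeta$.
- **Gaussian maxima.** Take $n\to\infty$ jointly Gaussian standard variables whose pairwise correlations are uniformly $o(1)$. Their maximum is at least $(1-o(1))\sqrt{2\ln n}$ with probability tending to one. This follows from the Sudakov–Fernique inequality and Gaussian concentration.
- **Warren [12].** Any $m\ge M$ real polynomials of degree at most $k$ in $M$ variables realize at most $(4ekm/M)^M$ sign vectors in $\{\pm1\}^m$.

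## Appendix B. Detailed proofs

### B.1 Proof of Lemma 1

**Part (i).** Let $u\in\mathcal H^\perp$ be a unit vector. We show that $Q_v^p(ru)\le\epsilon/2$. Since $Q_v^p(0)\le0$, convexity then gives strict inequality inside the ball.

Put $w=P(A-\bar A)u$. By (4),
$$Q_v^p(ru)=r^2|\langle u,a\rangle|^2-p^2\|a\|^2-pr\operatorname{Re}\langle w,a\rangle-pr\operatorname{Re}\langle u,K\psi^*\rangle.\tag{12}$$
Completing the square bounds the sum of the two middle terms by
$$\tfrac{r^2}4\|w\|^2\le\tfrac{r^2}2\left(\|PAu\|^2+\bar A^2\right).$$
Also $\|A\psi^*\|^2\ge\bar A^2+|\langle u,a\rangle|^2$ and $\|Au\|^2=\|PAu\|^2+|\langle u,a\rangle|^2$. The first three terms of (12) therefore total at most
$$\tfrac{r^2}2\left(\|A\psi^*\|^2+\|Au\|^2\right).\tag{13}$$

For the last term, take the angles (10) and set
$$\Lambda=\sum_\mu v_\mu^2\cot\gamma_\mu\,A_\mu^2-\cot\kappa\,A^2.$$
Lemma A1 gives $\Lambda\pm iK\succeq0$. Evaluate these two forms on $\psi^*\pm iu$, respectively, and add:
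$$2\langle\psi^*,\Lambda\psi^*\rangle+2\langle u,\Lambda u\rangle+4\operatorname{Re}\langle u,K\psi^*\rangle\ge0.$$
Since $\omega_\mu^2\cot\gamma_\mu=\epsilon/(2pr)$ and $\cot\kappa=r/p$, it follows that
$$-pr\operatorname{Re}\langle u,K\psi^*\rangle\le\frac\epsilon2-\frac{r^2}2\left(\|A\psi^*\|^2+\|Au\|^2\right).$$
Adding (13) proves (i).

**Part (ii).** Put $t_0=r/p$ and $t_\mu=2pr\omega_\mu^2/\epsilon$. The arctangents of these numbers sum to $\pi/2$. Superadditivity of the tangent gives $t_\mu\sum_{\nu\ne\mu}t_\nu\le1$, with indices in $\{0,\dots,M\}$.

Let $j\ge1$ maximize $\omega_j$, and put $t'=\sum_{\mu\ge1,\,\mu\ne j}t_\mu$. Each term of $t'$ has angle $\gamma_\mu\le\pi/4$, so $t_\mu\le4\gamma_\mu/\pi$. Thus
$$t_0(t_j+t')\le1,\qquad t_jt'\le1,\qquad t'\le2.\tag{14}$$

We have $a=\sum_\mu v_\mu a_\mu$ and $b=\sum_{\mu,\nu}v_\mu v_\nu b_{\mu\nu}$, where for $\mu\le\nu$
$$b_{\mu\nu}=b_{\nu\mu}=P\big(A_\nu-\langle\psi^*,A_\nu\psi^*\rangle\big)a_\mu,\qquad\|b_{\mu\nu}\|\le2\omega_\nu\|a_\mu\|\le2\omega_\mu\omega_\nu.$$
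Write $b_{jj}=\|b_{jj}\|\hat b$ with $\hat b$ a unit vector. Define three positive semidefinite forms in $z$:
$$s_0=|\langle z,\hat b\rangle|^2,\qquad s_1=\frac{2r^2}\epsilon\sum_\mu|\langle z,a_\mu\rangle|^2,\qquad s_2=\Big(\frac{2pr}\epsilon\Big)^2\sum_{(\mu,\nu)\ne(j,j)}|\langle z,b_{\mu\nu}\rangle|^2.$$
By (14), their traces are at most $1$, $1$ and $4(2t_jt'+t'^2)\le24$.

Consider $\frac2\epsilon Q_v^p(rz)$. By Cauchy–Schwarz, its first term is at most $s_1$, and the terms $b_{\mu\nu}$ with $(\mu,\nu)\ne(j,j)$ contribute at most $\sqrt{s_2}$. For the remaining term use $|v_j|\|a_j\|\le\|a\|+(\sum_{\mu\ne j}\omega_\mu^2)^{1/2}$:
$$\frac{2pr}\epsilon v_j^2|\langle z,b_{jj}\rangle|\le\frac{4pr\omega_j}\epsilon\|a\|\sqrt{s_0}+2\sqrt{t_jt's_0}\le\frac{2p^2}\epsilon\|a\|^2+t_0t_js_0+2\sqrt{s_0}.$$
The term in $\|a\|^2$ cancels against the one in (4).

Define $S$ by $s=\langle z,Sz\rangle=s_1+2s_0+s_2/4$. Then $\operatorname{tr}S\le9$, and
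$$\frac2\epsilon Q_v^p(rz)\le s_1+s_0+2\sqrt{s_0}+\sqrt{s_2}\le s+\sqrt{6s}.$$
For $s\le1/9$ the right side is less than $1$. ∎

### B.2 Proof of Theorem 2

**Part (a).** By (3) and $\|a_\mu\|\le\omega_\mu$, we have $\Pr[|\partial_\mu\mathcal L^*|>\epsilon_1]\le2T(\eta_\mu)$.

For the Hessian, (4) and $2\|a\|^2\ge e^*$ give
$$2Q_v^p(y)\le2Q_v^{\sqrt\tau p}(y/\sqrt\tau)-(1-\tau)p^2e^*.$$
Apply Lemma 1 with $\sqrt\tau p$ in place of $p$ and with $\epsilon=\epsilon_2+(1-\tau)p^2e^*$. Comparing (5) and (6) gives $r=q\rho(\tau)/\sqrt\tau$. Hence $H^*\nsucc-\epsilon_2I$ implies $\chi/\rho(\tau)\notin G$.

Let $f(z)=\inf\{t>0:z\in tG\}$. This gauge is convex and positively homogeneous, and
$$f(z)\le\|z\|,\qquad f(z)^2\le9\langle z,Sz\rangle,\qquad H^*\nsucc-\epsilon_2I\ \Longrightarrow\ f(\chi)\ge\rho(\tau).\tag{15}$$
In particular $\mathbb Ef(\chi)^2\le81/(d-1)$. By Markov's inequality, $\Pr[f(\chi)>13/\sqrt{d-1}]\le81/169<1/2$. Lemma A2 gives the Hessian bound, and a union bound gives (7).

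**Part (b).** Take the arc circuit with $\epsilon=\epsilon_2$, so that $r=q\rho$. The convex set $G$ contains the open unit ball, and by (11) it omits the unit vector $u$. A hyperplane separating $u$ from $G$ must be tangent to the ball at $u$. Hence $G\subset\{z:\operatorname{Re}\langle u,z\rangle\le1\}$. The Hessian test therefore fails whenever $\operatorname{Re}\langle u,\chi\rangle>\rho$, which has probability $T(\rho)$.

Now let $M<d$. Take $\Omega_\mu$ to be $\omega_\mu$ times distinct non-identity strings in $\{I,X\}^{\otimes N}$, with $W_\mu=I$ and $\theta^*=0$. The $a_\mu$ are orthogonal. By (3), the gradient failures are the events $|x_\mu|>\eta_\mu$ for distinct real coordinates $x_\mu$ of $\chi$.

Given $x_\mu$, another coordinate is distributed as $\sqrt{1-x_\mu^2}$ times an independent variable. These events are therefore pairwise negatively correlated. Their number has mean $\Sigma=2\sum_\mu T(\eta_\mu)$ and second moment at most $\Sigma+\Sigma^2$. By Cauchy–Schwarz, at least one occurs with probability at least $\Sigma/(1+\Sigma)\ge\frac12\min\{1,\Sigma\}$. Whichever of the two circuits has the larger failure probability satisfies (8). ∎

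### B.3 Proof of Theorem 3(a) and (b)

Put $\lambda=R/M$. Since $k\ge N+1$, we have $\lambda\ge\ln(N+1)>1$.

**Step 1: polynomial approximation.** Let $h=\frac14\sqrt{k/M}$. We claim that each $\psi(\theta)$ is within $2^{-k}$ of the value at $\theta$ of the degree-$k$ Taylor polynomial of $\psi$ at some adjacent point of the grid $h\mathbb Z^M$.

Round the coordinates of $\theta$ independently to adjacent grid values $\hat\theta_\mu$, with $\mathbb E\hat\theta=\theta$. Put $x=\theta-\hat\theta$, and consider the entire function
$$F(z)=\psi(\hat\theta+zx)=\sum_{j\ge0}c_jz^j.$$
For $|z|=4$, its $\mu$-th trainable gate $V_\mu$ satisfies, by Hoeffding's lemma,
$$\mathbb E\,V_\mu^\dagger V_\mu=\mathbb E\exp\big(2\operatorname{Im}(z)\,x_\mu\Omega_\mu\big)\preceq e^{8h^2}I.$$
The gates are independent, so $\mathbb E\|F(z)\|^2\le e^{8Mh^2}=e^{k/2}$. Parseval's identity on the circle gives $\mathbb E\sum_j16^j\|c_j\|^2\le e^{k/2}$. Some rounding therefore has $\|c_j\|\le e^{k/4}4^{-j}$ for all $j$. Then $\sum_{j>k}\|c_j\|\le2^{-k}$, which proves the claim.

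Let $\mathcal P$ be the family of these Taylor polynomials over all $J$ circuits. Since $|\mathcal P|\le J(2\pi/h+3)^M$,
$$|\mathcal P|\,k^M\le J\big(8\pi\sqrt{Mk}+3k\big)^M\le26^Me^R.\tag{16}$$

**Step 2: reduction to directions.** Let $\mathcal U$ consist of the unit vectors $Pg(x)/\|Pg(x)\|$ with $g\in\mathcal P$, $x\in\mathbb R^M$ and $Pg(x)\ne0$. Put $f(z)=\sup_{u\in\mathcal U}|\langle u,z\rangle|$, with $f=0$ if $\mathcal U$ is empty.

We have $\sqrt{\mathcal L(\theta)}=\|\phi-c\psi(\theta)\|$ for some complex $c$ with $|c|\le1$. Replace $\psi(\theta)$ by its approximation $g(\theta)$ and project onto $\mathcal H^\perp$:
$$\sqrt{\mathcal L(\theta)}\ge\|q\chi-cPg(\theta)\|-2^{-k}\ge q\sqrt{1-f(\chi)^2}-q/d.$$
Consequently
$$\mathcal L_{\min}/\mathcal L^*\ge1-f(\chi)^2-2/d.\tag{17}$$

**Step 3: counting directions.** Suppose $n$ points of $\mathcal U$ are pairwise at distance at least $\delta\in(0,1]$. A uniformly random real hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. By a union bound, some $m=M+\lceil2\pi\delta^{-1}\ln n\rceil$ hyperplanes give the $n$ points distinct sign vectors in $\{\pm1\}^m$.

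For each $g\in\mathcal P$, these signs are those of real polynomials in $x$ of degree at most $k$. Warren's theorem and (16) give $n\le e^R(Cm/M)^M$. With $y=(\ln n)/M$, this implies
$$y\le\lambda+\ln(C/\delta)+\ln(1+y).$$
Using $\ln(1+y)\le1+y/2$ gives $1+y\le C(1+\lambda)/\delta$. Substituting this back, we get
$$\ln n\le E(\delta):=R+M\ln(1+\lambda)+2M\ln(C/\delta).\tag{18}$$
In particular, $\mathcal U$ contains a $\delta$-net of size at most $e^{E(\delta)}$.

**Step 4: concentration.** Take $\delta=1/(1+\lambda)$ and $R'=E(\delta)+\ln4$. Then $R'\le CR$, and $R'=(1+o(1))R$ as $N\to\infty$. With probability at least $3/4$, every point $u$ of the $\delta$-net satisfies
$$|\langle u,\chi\rangle|^2\le1-e^{-R'/(d-2)}.$$

Let $\mathcal W$ be the set of differences between points of $\mathcal U$ and their nearest net points. It lies in the ball of radius $\delta$. For $\zeta\le\delta$ it is covered by $e^{2E(\zeta)}$ balls of radius $2\zeta$, and $E(\zeta)\le CR/\zeta$. Dudley's bound gives
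$$\mathbb E\sup_{w\in\mathcal W}|\langle w,\chi\rangle|\le C\sqrt{\delta R/d}.$$
By Markov's inequality and a union bound, $f(\chi)\le m_0$ with probability at least $1/2$, where
$$m_0=\big(1-e^{-R'/(d-2)}\big)^{1/2}+C\sqrt{\delta R/d}.$$
Lemma A2 and (1) now give $\Pr[f(\chi)\ge m_0+t]\le e^{-dt^2/2}$.

For (a), take $t=\sqrt{2s/d}$ and use $m_0^2\le CR/d$ in (17).

For (b), take $t=R^{1/4}/\sqrt d$. Here $R\to\infty$, $\delta\to0$ and $R/d$ is bounded. With probability tending to one, (17) gives
$$\mathcal L_{\min}/\mathcal L^*\ge e^{-R/d}-o(R/d)=e^{-(1+o(1))R/d}.\qquad∎$$

### B.4 Proof of Theorem 3(c)

Take $\psi^*=|0\cdots0\rangle$. We use $D=\lceil\ln M\rceil$ blocks with $\ell+2$ parameters each, where $\ell=\lfloor M/D\rfloor-3$. The unused rotations are placed at the end and kept at angle zero.

**Step 1: a codebook.** A Euclidean ball of radius $t$ in $\mathbb R^\ell$ has volume at most $(2\pi et^2/\ell)^{\ell/2}$. By comparing volumes, the torus $(\mathbb R/\pi\mathbb Z)^\ell$ contains
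$$n=\left\lceil\big(\sqrt\ell/(2\ln\ell)\big)^\ell\right\rceil$$
points $\vartheta^1,\dots,\vartheta^n$ at pairwise distance at least $\ln\ell$. We represent them in $[0,\pi)^\ell$. Note that $\ln n\sim\frac\ell2\ln M=o(d)$.

Choose independent uniform signs $s_\mu(x)$ for $\mu\le\ell$ and $x\in\{0,1\}^{N-1}$. Let $S_\mu$ be diagonal, with entry $s_\mu(x)$ at $|1x\rangle$ and $-s_\mu(x)$ at $|0x\rangle$. Each $S_\mu$ is a traceless involution. So $e^{-i\vartheta S_\mu}$ is a single-qubit $Z$ rotation conjugated by a fixed unitary.

Let $\xi$ be the uniform superposition of the states $|1x\rangle$, and put $u_j=e^{-i\vartheta^j\cdot S}\xi\in\mathcal H^\perp$. For $j\ne j'$, the overlap $\langle u_j,u_{j'}\rangle$ is an average of $d/2$ independent variables of modulus one. Its mean is $\prod_\mu\cos(\vartheta^j_\mu-\vartheta^{j'}_\mu)$. This has modulus at most $e^{-(\ln\ell)^2/2}$, because $\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$.

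By Hoeffding's inequality and a union bound, we can fix the signs so that all these overlaps have modulus at most
$$e^{-(\ln\ell)^2/2}+C\sqrt{(\ln n)/d}=o(1).$$

Write $\chi=g/\|g\|$, where $g$ is a standard Gaussian vector in $\mathcal H^\perp\cong\mathbb R^{2d-2}$. Then $\|g\|^2/(2d)\to1$ in probability. Applying the fact on Gaussian maxima to $\operatorname{Re}\langle u_j,g\rangle$, we obtain, with probability tending to one,
$$\Phi(\chi):=\max_j|\langle u_j,\chi\rangle|^2\ge(1-o(1))\frac{\ln n}d.\tag{19}$$

**Step 2: successive refinement.** Let $W$ be a unitary that fixes $\psi^*$ and maps $|0\cdots01\rangle$ to $\xi$. Let $V_1,\dots,V_D$ fix $\psi^*$ and act as independent Haar unitaries on $\mathcal H^\perp$. Define the circuit $U=U_1\cdots U_D$ by
$$U_j^\dagger=e^{i\beta_jY}e^{i\beta_j'Z}\,W^\dagger\,e^{i\theta^{(j)}\cdot S}\,V_j,$$
where $Y$ and $Z$ act on the last qubit. At $\theta^*=0$ it outputs $\psi^*$. Its loss equals $\|PU_D^\dagger\cdots U_1^\dagger\phi\|^2$.

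Choose the parameters one block at a time, starting with $U_1^\dagger$. Suppose the component in $\mathcal H^\perp$ has norm $q_{j-1}$ after $j-1$ blocks, with $q_0=q$. After $V_j$ it equals $q_{j-1}\chi_j$, where $\chi_j$ is uniform and independent of the past.

Take $\theta^{(j)}$ to be the codeword that attains $\Phi(\chi_j)$. After $W^\dagger$, the basis state $|0\cdots01\rangle$ carries weight $q_{j-1}^2\Phi(\chi_j)$, and the weight on $\psi^*$ is unchanged. Choose $\beta_j,\beta_j'$ to move all the weight in the span of these two states onto $\psi^*$. Then $q_j^2=q_{j-1}^2(1-\Phi(\chi_j))$, and so
$$\ln(\mathcal L^*/\mathcal L_{\min})\ge\sum_{j=1}^D\Phi(\chi_j).$$

By Markov's inequality, with probability tending to one all but $o(D)$ blocks satisfy (19). The sum is then at least
$$(1-o(1))\frac{D\ln n}{d}=(1-o(1))\frac{M\ln M}{2d}.$$
By averaging, the $V_j$ can be fixed so that this still holds with probability tending to one over the target alone. ∎

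## Appendix C. Generalization to state designs

A version of the local bound holds under weaker randomness.

**Proposition C1.** *Suppose $\chi$ is a state $t$-design on $\mathcal H^\perp$, meaning that $\mathbb E(|\chi\rangle\langle\chi|)^{\otimes t}$ equals its Haar value. For every $\tau\in(0,1]$,*
$$\Pr[\neg\mathrm{LocalMin}]\le\frac{t!}{(d-1)^t}\left[\sum_{\mu=1}^M\eta_\mu^{-2t}+\left(\frac9{\rho(\tau)}\right)^{2t}\right].$$

**Proof.** For unit $u\in\mathcal H^\perp$,
$$\mathbb E|\langle u,\chi\rangle|^{2t}=\binom{d+t-2}{t}^{-1}\le\frac{t!}{(d-1)^t}.$$
Together with (3) and Markov's inequality, this gives the gradient terms. Diagonalizing $S$ and applying Minkowski's inequality gives $\mathbb E\langle\chi,S\chi\rangle^t\le9^t\,t!/(d-1)^t$. The statements in (15) are deterministic, so Markov's inequality gives the Hessian term. ∎
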